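# A Short Proof of Consistency for Wasserstein Exponential Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein exponential smoothing (WES) forecasts a time series of probability distributions using a single smoothing parameter. Matsubara et al. (2026) proved that the minimum Wasserstein estimator of this parameter is consistent, by way of a uniform law of large numbers for the prediction loss. We give an elementary proof, about one page long, under the same assumptions. The filter recursion bounds the estimation error, on every sample path, in terms of a discounted sum of sample autocovariances of the innovations. Orthogonality of martingale differences then finishes the argument. No limiting criterion, equicontinuity estimate or M-estimation theorem is needed, and the proof also gives the rate $T^{-1/2}$. Two short additions identify the limiting loss and remove the compactness restriction on the parameter set.

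**Keywords:** Distributional time series; Exponential smoothing; Consistency; Least squares; Martingale differences.

## 1 Introduction

A day of intraday asset returns, or of household meter readings, can be recorded as one probability distribution. Successive days then form a distributional time series. To forecast such series, Matsubara et al. (2026) introduced Wasserstein exponential smoothing (WES), in which each new observation draws the forecast a fraction $\theta$ along a Wasserstein geodesic. The parameter is fitted by minimizing the average squared Wasserstein forecast error.

The main theorem of that paper, its Theorem 2, states that the fitted parameter is consistent under a local-level model. The proof there studies the whole loss function. It bounds the variances and covariances of the squared norms of the filtered innovations, and finds the limits of three components of the loss. It then verifies stochastic equicontinuity, proves continuity of the limit by the Arzelà–Ascoli theorem, and applies two general results of Newey and McFadden (1994).

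None of these steps is needed. The gap between the filter and the latent predictor obeys a first-order linear recursion, driven by the parameter error times the innovation. Solving the recursion for its driving term shows that a wrong parameter forces a large gap. Solving it for the gap shows that the gap is nearly orthogonal to the next innovation. A wrong parameter therefore cannot fit as well as the true one.

This paper makes three contributions. First, we turn this observation into a deterministic inequality for the estimation error. Second, we deduce the consistency theorem in full, for any fixed initialization of the filter and with the rate $T^{-1/2}$. Third, as by-products that the main proof does not use, we compute the limiting loss and extend the theorem to minimization over all of $[0,1]$.

Section 2 discusses earlier work, Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. Supplements A and B prove consistency, and Supplement C proves the by-products.

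## 2 Background

We first recall the least-squares device on which the proof rests, and then describe the closest results.

### 2.1 The Basic Inequality of Least Squares

A least-squares estimate fits the data at least as well as the true parameter. Expanding the squares in this comparison bounds the error of the fitted predictor by its inner product with the noise. This is the *basic inequality*; see Ziemann et al. (2023, Section 6) for an exposition. The same comparison underlies the consistency theory of Wu (1981) for nonlinear regression, and of Lai (1994) and Skouras (2000) for stochastic regression.

To use the basic inequality, one needs a lower bound on the predictor error and an upper bound on the noise term, both uniform in the parameter. The device itself is classical. Our observation is that, for WES, each bound follows in a line or two from the filter recursion, with no probability involved.

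### 2.2 Related Consistency Results

Scalar exponential smoothing corresponds to a first-order moving-average model for the differenced series (Muth, 1960). For the scalar moving-average model, Macpherson and Fuller (1983) proved consistency of least squares on the closed parameter interval. Controlling a quadratic criterion through sample autocovariances is also a long-standing idea in linear time series (Hannan, 1973), as is the martingale treatment of those autocovariances (Hannan and Heyde, 1972).

Closest in method is the work of Stamouli et al. (2024), who obtain finite-sample rates for prediction-error estimators, including scalar ARMA models, from a form of the basic inequality. They assume sub-Gaussian noise, bounded derivatives of the predictor, a dependence condition and quadratic identifiability. The WES model has function-valued, heteroskedastic innovations with only four moments.

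For distribution-valued data, Jiang et al. (2026) add trend and seasonality to WES and obtain an excess-risk decomposition and finite-horizon identification. The only earlier proof of the WES consistency theorem that we know is that of Matsubara et al. (2026). We share its starting point: the recursion (3), its solution (S2) and the moment relations (S1) all appear there. They are derived again below, so no result of that paper is assumed.

## 3 Wasserstein Exponential Smoothing

This section states the model of Matsubara et al. (2026) in terms of quantile functions.

### 3.1 Wasserstein Geometry on the Real Line

Let $\mathbb W_2(\mathbb R)$ be the space of distributions on $\mathbb R$ with finite second moment. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2((0,1))$. Suppose that $\mu,\nu\in\mathbb W_2(\mathbb R)$ have quantile functions $U,V$. We use three standard facts (Panaretos and Zemel, 2020).

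1. The Wasserstein distance is $W_2(\mu,\nu)=\|U-V\|$.
2. For a non-decreasing map $g$, the pushforward $g_\#\mu$ has quantile function $g\circ U$ almost everywhere.
3. The displacement interpolation from $\mu$ to $\nu$ at $\theta\in[0,1]$ has quantile function $(1-\theta)U+\theta V$.

The interpolation in the third fact equals $((1-\theta)\operatorname{Id}+\theta T_{\mu\to\nu})_\#\mu$ whenever an optimal map $T_{\mu\to\nu}$ exists. Otherwise the quantile formula defines it.

### 3.2 The WES Process, Filter and Estimator

Let $\mathcal E_1,\mathcal E_2,\ldots$ be random non-decreasing maps from $\mathbb R$ to $\mathbb R$. As usual, evaluation is taken to be jointly measurable in the map and its argument.

**Definition 1 (WES Process).** Fix $\theta_*\in(0,1)$ and $\mu_0\in\mathbb W_2(\mathbb R)$. For $t\ge1$, the observation is $\nu_t=(\mathcal E_t)_\#\mu_{t-1}$, assumed to lie in $\mathbb W_2(\mathbb R)$. The latent predictor $\mu_t$ is the displacement interpolation from $\mu_{t-1}$ to $\nu_t$ at $\theta_*$. Their respective quantile functions $V_t$ and $U_t$ thus satisfy
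$$
V_t=\mathcal E_t\circ U_{t-1},\qquad U_t=(1-\theta_*)U_{t-1}+\theta_*V_t. \tag{1}
$$

**Definition 2 (WES Filter).** For $\theta\in[0,1]$, the forecast $\mu_t^\theta$ is the distribution with quantile function
$$
U_t^\theta=(1-\theta)U_{t-1}^\theta+\theta V_t,\qquad t\ge1. \tag{2}
$$
The initial forecast $\mu_0^\theta\in\mathbb W_2(\mathbb R)$ is fixed and is the same for every $\theta$. It may differ from $\mu_0$, and we write $\Delta:=U_0^\theta-U_0$.

**Definition 3 (Minimum Wasserstein Estimator).** Given a compact parameter set $\Omega$, the estimator $\theta_T$ is any measurable minimizer over $\Omega$ of
$$
L_T(\theta):=\frac1T\sum_{t=0}^{T-1}W_2^2(\mu_t^\theta,\nu_{t+1})=\frac1T\sum_{t=0}^{T-1}\|U_t^\theta-V_{t+1}\|^2 .
$$
The minimum is attained because $L_T$ is a polynomial in $\theta$.

### 3.3 Quantile Error-Correction Representation

Define the *quantile residual*, or innovation, $F_t:=V_t-U_{t-1}$ and the *filter gap* $D_t^\theta:=U_t^\theta-U_t$. Subtracting the second equation of (1) from (2) gives
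$$
D_t^\theta=(1-\theta)D_{t-1}^\theta+(\theta-\theta_*)F_t,\qquad D_0^\theta=\Delta. \tag{3}
$$
Since $U_t^\theta-V_{t+1}=D_t^\theta-F_{t+1}$, the loss expands as
$$
T L_T(\theta)=Q_T(\theta)-2M_T(\theta)+S_T, \tag{4}
$$
where
$$
Q_T(\theta):=\sum_{t=0}^{T-1}\|D_t^\theta\|^2,\qquad
M_T(\theta):=\sum_{t=0}^{T-1}\langle D_t^\theta,F_{t+1}\rangle,\qquad
S_T:=\sum_{t=1}^{T}\|F_t\|^2 .
$$

## 4 Theoretical Analysis

This section gives a pathwise bound on the estimation error and deduces consistency from it. The probabilistic hypothesis is Assumption 1 of Matsubara et al. (2026).

**Assumption 1 (Random Transport Innovations).** The maps $\mathcal E_t$ are independent. There are finite constants $\sigma$, $\kappa$ and $0<\sigma_t\le\sigma$ such that, for every $t\ge1$ and $x\in\mathbb R$,
$$
\mathbb E[\mathcal E_t(x)-x]=0,\qquad
\mathbb E[\{\mathcal E_t(x)-x\}^2]=\sigma_t^2,\qquad
\mathbb E[\{\mathcal E_t(x)-x\}^4]\le\kappa .
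$$
In addition, $T^{-1}\sum_{t=1}^T\sigma_t^2\to\bar\sigma^2>0$.

### 4.1 A Pathwise Bound on the Estimation Error

Fix $\varepsilon\in(0,\theta_*]$. Let $\gamma_{T,k}:=\sum_{t=k+1}^T\langle F_{t-k},F_t\rangle$ be the unnormalized sample autocovariance of the innovations at lag $k$, and set
$$
Z_T:=\sum_{k=1}^{T-1}(1-\varepsilon)^{k-1}|\gamma_{T,k}|,\qquad
R_T:=\|\Delta\|\sum_{t=0}^{T-1}(1-\varepsilon)^t\|F_{t+1}\| .
$$
Neither quantity depends on the candidate parameter $\theta$.

**Proposition 1 (Pathwise Error Bound).** *On every sample path, each $\theta\in[\varepsilon,1]$ with $L_T(\theta)\le L_T(\theta_*)$ satisfies*
$$
(\theta-\theta_*)^2S_{T-1}\le 8\,|\theta-\theta_*|\,Z_T+16R_T+4\|\Delta\|^2/\varepsilon .
$$

See Supplement B.1 for the proof, which does not use Assumption 1. The last two terms account for the initialization. They vanish when the filter starts at $\mu_0$, and the proof is then the single chain
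$$
(\theta-\theta_*)^2S_{T-1}\;\le\;4Q_T(\theta)\;\le\;8M_T(\theta)\;\le\;8\,|\theta-\theta_*|\,Z_T .
$$
The outer inequalities come from (3), and the middle one is the basic inequality.

### 4.2 Consistency of the Minimum Wasserstein Estimator

Under Assumption 1, $S_T$ has order $T$, while $Z_T=O_p(\sqrt T)$ and $R_T=O_p(1)$. Proposition 1 therefore gives the main result.

**Theorem 1 (Consistency).** *Suppose that Assumption 1 holds, and that $\theta_T$ minimizes $L_T$ over a compact set $\Omega\subset(0,1)$ containing $\theta_*$. Then $\theta_T-\theta_*=O_p(T^{-1/2})$. In particular,*
$$
\theta_T\overset{p}{\to}\theta_* .
$$

See Supplement B.2 for the proof. The last assertion is Theorem 2 of Matsubara et al. (2026).

### 4.3 The Limiting Loss and the Full Parameter Interval

The proof of Theorem 1 never computes the limit of the loss. That limit can be recovered by squaring (3).

**Proposition 2 (Uniform Convergence).** *Under Assumption 1, for every $\varepsilon\in(0,\theta_*]$,*
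$$
\sup_{\theta\in[\varepsilon,1]}|L_T(\theta)-L_\infty(\theta)|\overset{p}{\to}0,
\qquad\text{where}\qquad
L_\infty(\theta):=\bar\sigma^2\left\{1+\frac{(\theta-\theta_*)^2}{\theta(2-\theta)}\right\}.
$$

See Supplement C.1 for the proof. This contains Theorem 1 and Proposition 4 of Matsubara et al. (2026), with the explicit values $A_\infty(\theta)=\bar\sigma^2/\{\theta(2-\theta)\}$ and $C_\infty=\bar\sigma^2$ in their notation. The limit diverges as $\theta\downarrow0$, which lets us drop the restriction to $\Omega$.

**Theorem 2 (Unrestricted Consistency).** *Suppose that Assumption 1 holds, and that $\theta_T\in[0,1]$ satisfies $L_T(\theta_T)\le L_T(\theta_*)$, as every minimizer over $[0,1]$ does. Then $\theta_T-\theta_*=O_p(T^{-1/2})$.*

See Supplement C.2 for the proof.

## 5 Conclusion

Consistency of the minimum Wasserstein estimator follows from one deterministic inequality and the orthogonality of martingale differences. Uniformity in the parameter needs no separate argument, because the parameter is removed from the noise term before any expectation is taken.

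The proof relies on the linearity of the filter in quantile coordinates. It does not cover distributions on $\mathbb R^d$ with $d>1$, or the trend and seasonal recursions of Jiang et al. (2026). A substitute for (3) in those settings would be a natural next step.

---

# Supplementary Material

Supplement A proves the one probabilistic lemma that we need. Supplement B proves Proposition 1 and Theorem 1. Supplement C proves the results of Section 4.3. Throughout, $0^0=1$.

## A Preliminaries for Main Proofs

**Lemma 1.** *Under Assumption 1,*
$$
S_T/T\overset{p}{\to}\bar\sigma^2,\qquad
\mathbb E[Z_T]\le\sigma^2\sqrt T/\varepsilon,\qquad
\mathbb E[R_T]\le\sigma\|\Delta\|/\varepsilon .
$$

*Proof.* Let $\mathcal A_t$ be the $\sigma$-field generated by $\mathcal E_1,\ldots,\mathcal E_t$. By (1), $U_{t-1}$ is $\mathcal A_{t-1}$-measurable, whereas $\mathcal E_t$ is independent of $\mathcal A_{t-1}$. Conditionally on $\mathcal A_{t-1}$, we may therefore apply Assumption 1 at $x=U_{t-1}(q)$, where $\mathcal E_t(x)-x=F_t(q)$. Fubini's theorem and the bound $\|F_t\|^4\le\int_0^1F_t(q)^4\,dq$ give
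$$
\mathbb E[F_t\mid\mathcal A_{t-1}]=0,\qquad
\mathbb E[\|F_t\|^2\mid\mathcal A_{t-1}]=\sigma_t^2,\qquad
\mathbb E[\|F_t\|^4]\le\kappa. \tag{S1}
$$
Hence the variables $\|F_t\|^2-\sigma_t^2$ are martingale differences with second moments at most $\kappa$. For each fixed $k\ge1$, the variables $\langle F_{t-k},F_t\rangle$, $t>k$, are also martingale differences, with second moments at most $\mathbb E[\|F_{t-k}\|^2\|F_t\|^2]=\sigma_{t-k}^2\sigma_t^2\le\sigma^4$. Martingale differences are orthogonal, so
$$
\mathbb E\Big[\Big(S_T-\sum_{t=1}^T\sigma_t^2\Big)^2\Big]\le\kappa T,
\qquad
\mathbb E[\gamma_{T,k}^2]\le\sigma^4T .
$$
Chebyshev's inequality gives the first claim. The other two follow from $\mathbb E|\gamma_{T,k}|\le\sigma^2\sqrt T$, $\mathbb E\|F_t\|\le\sigma$ and $\sum_{j\ge0}(1-\varepsilon)^j=1/\varepsilon$. ∎

## B Main Proofs

### B.1 Proof of Proposition 1

*Proof.* Let $\theta\in[\varepsilon,1]$. Iterating (3) gives
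$$
D_t^\theta=(1-\theta)^t\Delta+(\theta-\theta_*)\sum_{k=1}^t(1-\theta)^{k-1}F_{t+1-k}. \tag{S2}
$$
Take the inner product with $F_{t+1}$, sum over $0\le t\le T-1$, and collect the terms of each lag $k$:
$$
M_T(\theta)=\sum_{t=0}^{T-1}(1-\theta)^t\langle\Delta,F_{t+1}\rangle+(\theta-\theta_*)\sum_{k=1}^{T-1}(1-\theta)^{k-1}\gamma_{T,k}.
$$
Since $0\le1-\theta\le1-\varepsilon$, it follows that
$$
|M_T(\theta)|\le R_T+|\theta-\theta_*|\,Z_T. \tag{S3}
$$

The recursion (3) also gives
$$
(\theta-\theta_*)^2\|F_t\|^2=\|D_t^\theta-(1-\theta)D_{t-1}^\theta\|^2\le2\|D_t^\theta\|^2+2\|D_{t-1}^\theta\|^2 .
$$
Summing over $1\le t\le T-1$, we obtain
$$
(\theta-\theta_*)^2S_{T-1}\le4Q_T(\theta). \tag{S4}
$$

Now suppose that $L_T(\theta)\le L_T(\theta_*)$. Since $D_t^{\theta_*}=(1-\theta_*)^t\Delta$, we have $Q_T(\theta_*)\le\|\Delta\|^2/\varepsilon$. Using (4), and then (S3) at both $\theta$ and $\theta_*$, we find
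$$
Q_T(\theta)\le2M_T(\theta)-2M_T(\theta_*)+Q_T(\theta_*)\le2\,|\theta-\theta_*|\,Z_T+4R_T+\|\Delta\|^2/\varepsilon .
$$
Inserting this into (S4) proves the proposition. ∎

### B.2 Proof of Theorem 1

*Proof.* Take $\varepsilon=\min\Omega\in(0,\theta_*]$. Then $\theta_T\in[\varepsilon,1]$ and $L_T(\theta_T)\le L_T(\theta_*)$. With $x_T:=\sqrt T\,|\theta_T-\theta_*|$, Proposition 1 reads $a_Tx_T^2\le b_Tx_T+c_T$, where
$$
a_T:=S_{T-1}/T,\qquad b_T:=8Z_T/\sqrt T,\qquad c_T:=16R_T+4\|\Delta\|^2/\varepsilon .
$$
Thus $x_T\le\max\{1,(b_T+c_T)/a_T\}$ whenever $a_T>0$. By Lemma 1, $a_T\overset{p}{\to}\bar\sigma^2>0$, and the non-negative variables $b_T+c_T$ have bounded means. Markov's inequality gives $x_T=O_p(1)$. ∎

## C Proofs of Additional Results

### C.1 Proof of Proposition 2

*Proof.* Take squared norms in (3) and sum over $1\le t\le T$. Since $1-(1-\theta)^2=\theta(2-\theta)$, the result is
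$$
\theta(2-\theta)Q_T(\theta)=(\theta-\theta_*)^2S_T+2(1-\theta)(\theta-\theta_*)M_T(\theta)+\|\Delta\|^2-\|D_T^\theta\|^2. \tag{S5}
$$
For all $\theta\in[\varepsilon,1]$, we have $\theta(2-\theta)\ge\varepsilon$, and (S3) and (S2) give
$$
|M_T(\theta)|\le R_T+Z_T,\qquad
\|D_T^\theta\|\le\|\Delta\|+\sum_{k=1}^T(1-\varepsilon)^{k-1}\|F_{T+1-k}\| .
$$
Neither bound depends on $\theta$. The first is $O_p(\sqrt T)$ by Lemma 1. The second has mean at most $\|\Delta\|+\sigma/\varepsilon$, so it is $O_p(1)$. Substituting (S5) into (4) therefore yields
$$
L_T(\theta)=\frac{S_T}{T}\left\{1+\frac{(\theta-\theta_*)^2}{\theta(2-\theta)}\right\}+O_p(T^{-1/2})
$$
uniformly on $[\varepsilon,1]$. The factor in braces is at most $1+1/\varepsilon$, and $S_T/T\overset{p}{\to}\bar\sigma^2$. ∎

### C.2 Proof of Theorem 2

*Proof.* Choose $\varepsilon\in(0,\theta_*)$ so small that $L_\infty(\varepsilon)>4\bar\sigma^2=4L_\infty(\theta_*)$. We first show that, on every sample path,
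$$
L_T(\varepsilon)\le4L_T(\theta)\qquad\text{for all }\theta\in[0,\varepsilon]. \tag{S6}
$$
Put $Y_t:=U_t^\varepsilon-U_t^\theta$. Then $Y_0=0$, and (2) gives
$$
Y_t=(1-\varepsilon)Y_{t-1}+(\varepsilon-\theta)(V_t-U_{t-1}^\theta).
$$
Let $y:=(T^{-1}\sum_{t=0}^{T-1}\|Y_t\|^2)^{1/2}$. Minkowski's inequality yields $y\le(1-\varepsilon)y+\varepsilon L_T(\theta)^{1/2}$, so $y\le L_T(\theta)^{1/2}$. A second application gives $L_T(\varepsilon)^{1/2}\le L_T(\theta)^{1/2}+y\le2L_T(\theta)^{1/2}$, which is (S6).

By (S6), Proposition 2 and the choice of $\varepsilon$,
$$
\mathbb P(\theta_T<\varepsilon)\le\mathbb P\big(L_T(\varepsilon)\le4L_T(\theta_*)\big)\to0 .
$$
On the event $\{\theta_T\ge\varepsilon\}$, Proposition 1 applies to $\theta_T$, so the bound on $x_T$ in Supplement B.2 holds with the present $\varepsilon$. Hence $\sqrt T\,|\theta_T-\theta_*|=O_p(1)$. ∎
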